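\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tS}{\widetilde S}
\newcommand{\hb}{\widehat\beta}
\newcommand{\cH}{\mathcal H}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Co-Adaptive Penalties for Unknown Groups:\\ Optimal Error at Every Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Co-adaptive Lasso lets the covariates in a group share evidence. Fang showed that this removes the factor $\log p$ from the error of the Lasso when the groups are known and the active groups are strong and of comparable strength. We dispense with these requirements, asking only that groups occupy consecutive columns. Our estimator charges a support the logarithms of its gaps and solves $O(\log\log p)$ convex programs. Under restricted eigenvalue conditions, it pays the parametric rate on the detectable part of the signal and loses only the remainder. A lower bound, valid at every signal, shows that an oracle cannot do better, up to constant factors in the risk and the noise level and an additive term of order $\sigma^2/n$. This holds even if the oracle knows the groups and the approximate coefficient sizes up to rearrangement, and it holds simultaneously for all evenly sized groupings and all regular nested groupings of any depth.
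\end{abstract}

\section{Introduction}

We observe $X\in\R^{n\times p}$ and
\[
Y=X\beta+\varepsilon ,
\]
where $\varepsilon$ is noise of level $\sigma$, and we wish to estimate $\beta$. Put $\nu=\sigma/\sqrt n$. If $\beta$ has $s$ non-zero entries, the Lasso has squared error of order $\nu^2s\log p$ \cite{BRT}. The logarithm is the cost of locating those entries.

Groups of covariates can reduce this cost, because finding one member of a group tells us where to look for others. Fang's Co-adaptive Lasso \cite{Fang} runs a Lasso, pools its coefficients within groups, and uses the result to weight a second Lasso. Let $\tS$ be the union of the active groups. The main theorem of \cite{Fang} gives, at best, the rates $\nu^2s\log|\tS|$ and $\nu^2|\tS|$. It assumes $\norm{\beta_G}^2\gg\nu^2s\log p$ for every active group $G$, and the first rate is multiplied by a squared ratio of group strengths.

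Much has been learned since. With $g$ active groups among $q$ known groups of size $d$, the minimax rate is
\begin{equation}\label{minimax}
\nu^2\{s\log(egd/s)+g\log(eq/g)\}.
\end{equation}
See Abramovich and Grinshtein \cite{AG} for normal means, and Cai, Zhang and Zhou \cite{CZZ} and Li, Zhang and Yin \cite{LZY} for the Sparse Group Lasso and Slope. Zhang, Li, Liu and Yin \cite{ZLLY} attain \eqref{minimax} adaptively by iterative thresholding. They also reach $\nu^2s$ when all non-zero coefficients and all active groups are large, and Liu et al.\ \cite{LLZY} obtain exact recovery under conditions of that type. Without groups, the effect of signal strength is studied by Feng and Zhang \cite{FZ} and Ndaoud \cite{Nd}. For clustered supports with unknown boundaries, Huang, Zhang and Metaxas \cite{HZM} give bounds proportional to the code length of the support, and \cite{KK,Fur} propose penalties that learn a partition.

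The rates above describe the worst signal in a class, and those that remove the cost of finding the groups take the groups as given. We prove a bound for each signal, for an estimator that is not told the groups. The bound contains no code length for the detectable part of the signal. We then prove a corresponding lower bound for each signal. The rate \eqref{minimax} and the rate $\nu^2s$ follow as special cases, the latter under a weaker signal condition than in \cite{ZLLY}.

Several ingredients are borrowed. Describing a set by the logarithms of its gaps is classical in data compression, using integer codes such as those of Elias \cite{Elias}. Selection by code length is treated in \cite{BBM,HZM}. Our penalty modifies the convex relaxation of a submodular function due to Obozinski and Bach \cite{OB}. Repeated convex fitting follows Zou and Li \cite{ZL} and Zhang \cite{TZ}, and geometrically decreasing thresholds appear in \cite{Nd}. Our use of Gaussian isoperimetry follows Bellec, Lecu\'e and Tsybakov \cite{BLT}. Comparison with an oracle who knows the signal up to permutation comes from compound decision theory \cite{Rob}.

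Section~\ref{sec:def} defines the estimator. Section~\ref{sec:main} states the main results and compares them with earlier ones. Section~\ref{sec:detail} gives the underlying lemmas, Section~\ref{sec:overlap} treats overlapping groups, and Section~\ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\section{Notation and Definitions}\label{sec:def}

Let $p\ge2$, $[p]=\{1,\dots,p\}$ and $L=2+\log p$. The vector $v_U$ agrees with $v$ on $U$ and is zero elsewhere, and $X_U$ consists of the columns $X^{(j)}$, $j\in U$. We write $\norm\cdot$ for the Euclidean norm, $\norm\cdot_n=\norm\cdot/\sqrt n$, and
\[
\norm\delta_X=\norm\delta+\norm{X\delta}_n ,
\]
which measures estimation and prediction error together. The support of $\beta$ is $S$, and $s=|S|$.

\begin{definition}
The \emph{price} of $U=\{u_1<\dots<u_k\}\subseteq[p]$ is
\[
\ell(U)=\sum_{i=1}^k\{2+\log(u_i-u_{i-1})\},\qquad u_0=0 .
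\]
Its price given $A$ is $\ell_A(U)=\ell(A\cup U)-\ell(A)$. We abbreviate $\ell_A(\{j\})$ to $\ell_A(j)$.
\end{definition}

A set $B$ cuts $[p]\setminus B$ into $|B|+1$ intervals, possibly empty, which we call its \emph{gaps}.

\begin{lemma}\label{price}
(a) If $j\notin A$ is at distance $r$ from $A\cup\{0\}$, then $1+\log r\le\ell_A(j)\le2+\log r$. The function $\ell$ is increasing and submodular, so $\ell_A(U)$ is non-increasing in $A$, and
\[
|U\setminus A|\le\ell_A(U)\le\sum_{j\in U}\ell_A(j)\le L|U\setminus A| .
\]
(b) We have $\ell_B(U)=\sum_I\ell_B(U\cap I)$, summed over the gaps $I$ of $B$. For each gap,
\[
\sum_{\emptyset\ne U\subseteq I}e^{-2\ell_B(U)}\le1/3 .
\]
\end{lemma}

For $\omega>0$, the \emph{detectable set} of $b\in\R^p$ is
\[
A_\omega(b)=\arg\min_A\{\norm{b_{A^c}}^2+\omega^2\ell(A)\},
\]
with ties broken by any fixed rule. Comparing $A=A_\omega(b)$ with $A\cup U$ and with $A\cap U$, and using Lemma~\ref{price}(a), gives for every $U$
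\begin{equation}\label{opt}
\norm{b_{U\setminus A}}^2\le\omega^2\ell_A(U),\qquad
\norm{b_{A\setminus U}}^2\ge\omega^2\ell_U(A).
\end{equation}

For a parameter $\rho\ge1$, define a set of weights and a penalty by
\begin{align*}
W_A&=\{w\ge0:\ w_j^2\le\ell_A(j)\text{ for all }j,\ \ \norm{w_U}^2\le\rho\,\ell_A(U)\text{ for all }U\},\\
P_A(b)&=\max_{w\in W_A}\sum_jw_j|b_j| .
\end{align*}
Covariates in $A$ are not penalised, and those near $A$ are penalised lightly. We also put
\[
h_A(U)=\min\Big\{\rho\,\ell_A(U),\ \sum_{j\in U}\ell_A(j)\Big\}.
\]
This is non-increasing in $A$ and at least $\ell_A(U)$.

\begin{definition}
Choose $\tau>0$, $\mu\ge0$, $\theta\ge2$ and an integer $N$ with $\theta^{N-1}\ge\sqrt L$. Start from $\hb^{(0)}=0$, and for $k=1,\dots,N$ set $A^{(k)}=A_\tau(\hb^{(k-1)})$, $\mu_k=\theta^{N-k}\mu$ and
\[
\hb^{(k)}\in\arg\min_b\Big\{\tfrac12\norm{Y-Xb}_n^2+7\nu P_{A^{(k)}}(b)+\mu_k\norm b_1\Big\}.
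\]
The \emph{gap co-adaptive estimator} is $\hb=\hb^{(N)}$.
\end{definition}

\begin{remark}
The default is $\theta=2$, for which $N=1+\lceil\log_4L\rceil$. Finding $A_\tau(b)$ is a shortest path problem on $\{0,\dots,p\}$, where the arc from $i$ to $j>i$ costs $\tau^2\{2+\log(j-i)\}-b_j^2$. It takes $O(p^2)$ operations. The same recursion finds a violated constraint of $W_A$, so each stage can be solved to any accuracy in polynomial time. If $\rho\ge L$, then $W_A$ is a box and each stage is a weighted Lasso with weights $7\nu\sqrt{\ell_A(j)}+\mu_k$.
\end{remark}

\subsection{Restricted eigenvalues}

Either of two restricted eigenvalues will suffice. The first is the one in \cite{Fang}:
\[
\phi(c,V,m)=\inf\Big\{\frac{\norm{X\delta}_n}{\norm{\delta_M}}:\ M\supseteq V,\ |M|\le m,\ \norm{\delta_{V^c}}_1\le c\sqrt{|V|}\,\norm{\delta_V},\ \delta\ne0\Big\}.
\]
For the second, let $\Omega$ be the norm $P_\emptyset$ computed with $\rho=1$, and put
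\[
\phi_\Omega(m)=\inf\big\{\norm{X\delta}_n:\ \norm\delta=1,\ \Omega(\delta)\le m\big\}.
\]

\subsection{Conditions on noise and scaling}

Let $\rho_X=\max\{\norm{X_U}_{\rm op}^2/n:\ \ell(U)\le4L\}$.

\medskip\noindent
\textbf{Condition B.} The noise is centred Gaussian with covariance at most $\sigma^2I$, every column has $\norm{X^{(j)}}_n\le1$, and $\rho\ge\max(1,\rho_X)$.

\begin{remark}
The last requirement restricts the choice of $\rho$ but not the design. A set with $\ell(U)\le4L$ has at most $2L$ elements, so $\rho=2L$ is always allowed. By Lemma~\ref{price}(b) there are at most $e^{8L}$ such sets, so $\rho_X$ can also be computed in polynomial time.
\end{remark}

\section{Main results}\label{sec:main}

\begin{theorem}\label{main}
Suppose Condition B holds. Let $0<\kappa\le1$, $t>0$ and $\tau\ge1000\,\theta\nu/\kappa^4$. Fix any $b^*\in\R^p$, with support $T$, and put
\begin{align*}
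\Delta&=\max_{A\subseteq T}\Big\{h_A(T)-\frac{\norm{b^*_{T\setminus A}}^2}{4\tau^2}\Big\},\\
D^2&=\norm{X(\beta-b^*)}_n^2+\nu^2(|T|+\Delta+1+t).
\end{align*}
The following hold with probability at least $1-e^{-t}$.
\begin{enumerate}
\item[(a)] If $\mu=0$ and $\phi_\Omega\big(84D/\nu+21\sqrt{\rho\,\ell(T)}\big)\ge\kappa$, then $\norm{\hb-b^*}_X\le140D/\kappa^2$.
\item[(b)] If $\phi(2,V,2|V|)\ge\kappa$ for a non-empty $V\supseteq T$, and $\mu\sqrt{|V|}\ge224D/\kappa$, then $\norm{\hb-b^*}_X\le6\mu\sqrt{|V|}/\kappa^3$.
\end{enumerate}
Moreover, $\Delta=0$ for the choice $b^*=\beta_T$ with $T=A_\omega(\beta)$ and $\omega=2\sqrt\rho\,\tau$.
\end{theorem}

With the smallest permitted $\mu$, part (b) also gives an error of order $D$. That choice depends on the signal, as the tuning in \cite{Fang} does. The tuning in part (a) does not.

The last assertion leads us to define
\[
R_\omega(\beta)=\norm{\beta_{T^c}}^2+\omega^2|T|,\qquad T=A_\omega(\beta).
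\]
The usual model selection bound has $\ell(T)$ in place of $|T|$. Here the price decides which coefficients are detectable, but it is not charged to the error.

We now show that $R_\omega$ cannot be avoided. A \emph{regular hierarchy} $\cH$ is a sequence of integers $1=p_0<p_1<\dots<p_H=p$, each dividing the next. Its \emph{blocks} of level $k$ are the consecutive intervals of length $p_k$ that partition $[p]$. The case $H=2$ is that of evenly sized groups. Let $\Gamma$ be the group of permutations of $[p]$ that map blocks to blocks, and put
\begin{align*}
\Theta_\cH(\beta)&=\big\{b:\ \text{for some }\gamma\in\Gamma,\ \tfrac12|\beta_j|\le|b_{\gamma j}|\le\tfrac32|\beta_j|\text{ for all }j\big\},\\
M_\cH(\beta,\sigma)&=\inf_{\tilde b}\sup_{b\in\Theta_\cH(\beta)}\E\norm{\tilde b(Y)-b}^2,\qquad Y\sim N(Xb,\sigma^2I).
\end{align*}
This is the risk of an oracle who knows the hierarchy, the approximate sizes of all coefficients, and which of them share a block.

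\begin{theorem}\label{lower}
If $\norm{X^{(j)}}_n\le1$ for all $j$, then for every $\beta$, every regular hierarchy $\cH$ and every $0<\omega\le\nu/11$,
\[
M_\cH(\beta,\sigma)\ge R_\omega(\beta)/8 .
\]
\end{theorem}

The constants do not depend on the depth of $\cH$. Combining the theorems shows that one estimator competes with all of these oracles.

\begin{corollary}\label{instance}
Let $\omega=2\sqrt\rho\,\tau$, $K=11\omega/\nu$ and $T=A_\omega(\beta)$. Suppose that $b^*=\beta_T$ satisfies the hypotheses of Theorem~\ref{main}(a), or those of (b) with the smallest permitted $\mu$. Suppose also that $\norm{X\beta_{T^c}}_n\le\chi\norm{\beta_{T^c}}$. Then, with probability at least $1-e^{-t}$,
\[
\norm{\hb-\beta}_X^2\le C\{R_\omega(\beta)+\nu^2(1+t)\}
\le8C\Big\{\min_\cH M_\cH(\beta,K\sigma)+\nu^2(1+t)\Big\},
\]
where $C$ depends only on $\kappa$ and $\chi$.
\end{corollary}

For Gaussian designs, all the hypotheses follow from a sample size condition.

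\begin{corollary}\label{gauss}
Let the rows of $X$ be independent $N(0,\Sigma)$ with $4\kappa^2I\preceq\Sigma\preceq I/4$, independent of $\varepsilon\sim N(0,\sigma^2I)$. Take $\rho=1$, $\mu=0$, $\theta=2$ and $\tau=2000\nu/\kappa^4$. There is $C'$, depending only on $\kappa$, such that if
\[
n\ge C'\{\ell(S)+L+t\},
\]
then with probability at least $1-3e^{-t}$ the design satisfies the hypotheses of Corollary~\ref{instance} with $\chi=1$, and those of Theorem~\ref{main}(a) with $b^*=\beta$. Here $K$ depends only on $\kappa$.
\end{corollary}

To obtain explicit rates, let $G_1,\dots,G_q$ partition $[p]$ into consecutive intervals of non-decreasing size. Any known partition takes this form after the columns are reordered. Suppose that $g\ge1$ groups meet $S$. Call these active, let $\tS$ be their union, and for each of them put
\[
s_G=|S\cap G|,\qquad \Lambda_G=\log\big(e\min\{|G|/s_G,\ |\tS|/s\}\big).
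\]

\begin{corollary}\label{groups}
Take $b^*=\beta$ in Theorem~\ref{main}. Sums below are over active groups.
\begin{enumerate}
\item[(a)] Let $g_0$ be the number of active groups with $\norm{\beta_G}^2<8\rho\tau^2\log(q/g)$. Let $s_G^0$ be the number of $j\in G$ with $0<\beta_j^2<16\rho\tau^2\Lambda_G$. Then
\[
D^2\le\rho\nu^2\Big\{8s+2\sum_Gs_G^0\Lambda_G+g_0\log(q/g)+1+t\Big\}.
\]
Also $\ell(S)\le7s+2\sum_Gs_G\Lambda_G+g\log(q/g)$.
\item[(b)] If $\norm{\beta_G}^2\ge4\tau^2Ls_G$ for every active group, then for any $\rho$,
\[
D^2\le\nu^2\Big\{\sum_Gs_G(3+\log|G|)+1+t\Big\}.
\]
\end{enumerate}
\end{corollary}

In the comparisons that follow, $\kappa$ and $t$ are fixed, $\tau$ takes its smallest permitted value, and $\theta=2$ unless stated otherwise.

\subsection{Comparison to the Co-adaptive Lasso}

Theorem 3.1 of \cite{Fang} involves a set $V$, there called $T$, with $S\subseteq V\subseteq\tS$. When $V\ne\tS$, its bounds are of order at least
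\[
\nu^2r^2|V|\log|\tS| ,
\]
where $r\ge1$ is a ratio of the root mean square coefficients of two active groups. Its Condition C2(b) implies that $\phi(2,V,2|V|)$ is bounded below. Its Condition B2 implies, for large $n$, the signal condition of Corollary~\ref{groups}(b). So under these two hypotheses and the noise condition B1, Theorem~\ref{main}(b) with $\rho=2L$ gives
\[
\norm{\hb-\beta}_X^2=O\Big(\nu^2\sum_Gs_G\log(e|G|)\Big),
\]
using weighted Lasso fits alone. The ratio $r$ has gone, and the logarithm involves only the individual group. The signal needed is $\nu^2s_G\log p$ rather than $\nu^2s\log p$. If only two stages are wanted, take $\theta=\max(2,\sqrt L)$; the same bound then holds when $\norm{\beta_G}^2$ exceeds a constant multiple of $\nu^2s_G\log^2p$.

The original weights cannot deliver this bound.

\begin{proposition}\label{old}
Let $X'X/n=I$ and $\varepsilon\sim N(0,\sigma^2I)$, with two groups of size $d$. Let the only non-zero coefficients be $\beta_1=\nu d^2$ and $\beta_{d+1}=\nu\sqrt d$. There is $c>0$ such that, with probability tending to one as $d\to\infty$, the estimator of \cite{Fang} has squared error at least $c\nu^2d$ for all values of its two tuning parameters. With $\rho=\kappa=1$ and $\mu=0$, our estimator has squared error $O_P(\nu^2)$.
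\end{proposition}

Two parts of Fang's theorem are not contained in ours. When $V=\tS$ it can give $\nu^2|\tS|$ with no upper eigenvalue bound. Corollary~\ref{groups}(a) gives $\nu^2s\log(e|\tS|/s)$, which is never larger, but needs $\rho_X$ bounded. Also, Fang's alternative design conditions C1 and C2(a) are not treated here.

\subsection{Comparison to double sparse methods}

Let all groups have size $d$ and let $\rho$ be bounded. Since $s_G^0\le s_G$ and $g_0\le g$, Corollary~\ref{groups}(a) always gives the minimax rate \eqref{minimax}, without knowledge of $d$, $g$ or $s$. It charges for locating only the weak groups and the weak coefficients.

The rate $\nu^2s$ is obtained in \cite{ZLLY} when every non-zero coefficient satisfies
\[
\beta_j^2\gtrsim\nu^2\{\log(egd/s)+(g/s)\log(eq/g)\},
\]
and every active group has squared norm at least $s/g$ times this threshold. We need only $\beta_j^2\gtrsim\nu^2\log(egd/s)$ and $\norm{\beta_G}^2\gtrsim\nu^2\log(q/g)$.

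For example, let $d=\lceil\log q\rceil$ and $g\le\sqrt q$. Give each active group two non-zero coefficients, with squares $8\rho\tau^2\log q$ and $\nu^2\sqrt{\log q}$. For large $q$ our bound is $O(\nu^2g)$. The signal conditions of \cite{Fang,ZLLY,LLZY} fail. The rate \eqref{minimax} is of order $\nu^2g\log q$, and so is the error of least squares on the true groups. The same is true of the bound $\nu^2\{s+s_1\log(p/s)\}$ of \cite{FZ}, in which $s_1$ counts the small coefficients.

For fixed designs, we do not claim that the conditions of \cite{LZY,ZLLY} imply ours. For Gaussian designs, Corollaries~\ref{gauss} and~\ref{groups} require the same order of sample size as theirs, namely $s\log(egd/s)+g\log(eq/g)$.

\section{Detailed properties}\label{sec:detail}

The upper bound has two parts. An accurate estimate produces good weights, and good weights produce a more accurate estimate. Throughout, $b^*$, $T$, $\Delta$ and $D$ are as in Theorem~\ref{main}.

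\subsection{Convergence of the weights}

The selected set need not equal $T$. It is enough to control the price of its mistakes.

\begin{lemma}\label{select}
If $A=A_\tau(b)$, then
\[
\ell_T(A)\le\norm{b-b^*}^2/\tau^2,\qquad h_A(T)\le2\Delta+\norm{b-b^*}^2/\tau^2 .
\]
\end{lemma}

Part (a) of the next lemma adapts the decomposition inequality used in \cite{OB}.

\begin{lemma}\label{pen}
For all sets $A,B,T$ and all $b\in\R^p$:
\begin{enumerate}
\item[(a)] $P_A(b)\ge P_A(b_T)+P_{A\cup T}(b)$, and $P_A(b_T)\le\sqrt{h_A(T)}\,\norm b$.
\item[(b)] For a vector $z\ge0$ and $c>0$, there is $0\le z'\le z$ with $\norm{z'_U}^2\le c\,\ell_B(U)$ for all $U$ and $\norm{z-z'}^2\le\max_U\{\norm{z_U}^2-c\,\ell_B(U)\}$.
\item[(c)] $\Omega(b)\le P_B(b)+\sqrt{\ell(B)}\,\norm b$.
\end{enumerate}
\end{lemma}

\subsection{Convergence of the stages}

The noise that $P_B$ fails to absorb is governed by the size of $B$, rather than its price.

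\begin{lemma}\label{mean}
Let $\xi\in\R^p$ be centred Gaussian with variances at most $1$, and suppose ${\rm Cov}(\xi_U)\preceq\rho I$ whenever $\ell(U)\le4L$. Then
\[
e_B=\sup_{\norm\delta\le1}\{\ip\xi\delta-6P_B(\delta)\}
\qquad\text{satisfies}\qquad \E e_B^2\le4(|B|+1).
\]
\end{lemma}

The selected sets depend on the data, so we need a version that is uniform in $B$.

\begin{lemma}\label{unif}
Under Condition B, let $\xi=X'\varepsilon/(n\nu)$. With probability at least $1-e^{-t}$, for all $B\supseteq T$ and all $\delta$,
\[
\ip\xi\delta\le6P_B(\delta)+3\sqrt{|T|+1+t+\ell_T(B)}\;\norm\delta_X .
\]
\end{lemma}

\begin{lemma}\label{stage}
Choose units so that $\nu=1$. Let $\delta^{(k)}=\hb^{(k)}-b^*$ and
\[
E_k=4D+3\sqrt{\ell_T(A^{(k)})}+7\sqrt{h_{A^{(k)}}(T)} .
\]
On the event of Lemma~\ref{unif}, $\delta=\delta^{(k)}$ satisfies
\begin{equation}\label{basic}
\norm{X\delta}_n^2+P_{A^{(k)}\cup T}(\delta)+\mu_k\big(\norm{\delta_{T^c}}_1-\norm{\delta_T}_1\big)\le E_k\norm\delta_X .
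\end{equation}
Furthermore,
\begin{equation}\label{rec}
E_1=4D+7\sqrt{h_\emptyset(T)},\qquad E_{k+1}\le14D+10\norm{\delta^{(k)}}/\tau .
\end{equation}
\end{lemma}

\subsection{Random rearrangements}

The lower bound rests on the following fact. A random symmetry of any regular hierarchy scatters the undetectable coefficients so well that no fixed set captures much of their mass.

\begin{lemma}\label{scatter}
Fix a regular hierarchy and any $T\subseteq[p]$. Let $x\ge0$ satisfy $\sum_{j\in U}x_j\le\ell_T(U)$ for all $U\subseteq T^c$. Let $\gamma$ be uniform among the elements of $\Gamma$ that fix every point of $T$. Then for all $a\in[0,1]^p$,
\[
\E\exp\Big(\frac12\sum_{j\notin T}x_ja_{\gamma j}\Big)\le\exp(27\norm a_1).
\]
\end{lemma}

\section{Overlapping groups}\label{sec:overlap}

Theorem~\ref{main} does not refer to a partition. It therefore applies when the groups are overlapping intervals, such as sliding windows. It also applies to any family in which two groups are either disjoint or nested, since such a family can be ordered as intervals.

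\begin{corollary}\label{overlap}
Let $S$ be covered by $g$ disjoint intervals, each meeting $S$. Treat these as the active groups, with union $\tS$. Then Corollary~\ref{groups} holds with $q$ replaced by $p$, without any ordering of the sizes.
\end{corollary}

Given a cover of $S$ by overlapping intervals, order them by left endpoint, remove from each the part already covered, and discard pieces that miss $S$. Corollary~\ref{overlap} applies to what remains. The cover enters only the analysis, so we may take the best one. In contrast, the bound for the maximum group norm weights in \cite[Section 5.2]{Fang} involves the union of all groups that meet $S$, which may be all of $[p]$.

\section{Discussion}\label{sec:disc}

For evenly sized or regularly nested groups, the order of the columns is enough to obtain the full benefit of co-adaptation, at every signal and up to constants. Those constants include a factor $K$ in the noise level. We have not optimised them, we do not identify a sharp detection constant, and we report no experiments. The estimator uses an upper bound on the noise level and a lower bound on a restricted eigenvalue.

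The lower bound concerns estimation error and regular hierarchies, whereas the upper bound also covers prediction and unequal groups. Overlapping families that cannot be ordered as intervals are not covered. It also remains open whether a bounded number of stages can achieve Corollary~\ref{instance} with bounded $K$.

\appendix
\section{Appendix: Proofs of theorems}

We use the following standard results. Write $x(U)=\sum_{j\in U}x_j$.

\medskip\noindent
\emph{Polymatroids} \cite{Ed}. Let $F$ be non-decreasing and submodular with $F(\emptyset)=0$, and let $\mathcal P=\{x\ge0:x(U)\le F(U)\text{ for all }U\}$. For $y\ge0$,
\begin{equation}\label{edm}
\max\{\norm x_1:\ x\in\mathcal P,\ x\le y\}=\min_U\{F(U)+y(U^c)\}.
\end{equation}
Each vertex of $\mathcal P$ is coordinatewise at most a \emph{greedy vector}. This is a vector with $x_{j_i}=F(\{j_1,\dots,j_i\})-F(\{j_1,\dots,j_{i-1}\})$ for some ordering $j_1,j_2,\dots$ of the ground set.

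\medskip\noindent
\emph{Gaussian inequalities} \cite{LT,Gor,DS}. Each of the following fails with probability at most $e^{-u^2/2}$.
\begin{enumerate}
\item[(G1)] A standard Gaussian vector lies within distance $u$ of a given closed set of Gaussian measure at least $1/2$.
\item[(G2)] A standard Gaussian $n\times k$ matrix $Z$ has $\norm Z_{\rm op}\le\sqrt n+\sqrt k+u$.
\item[(G3)] For a given set $\mathcal K$ of unit vectors, $\inf_{v\in\mathcal K}\norm{Zv}\ge\sqrt{n-1}-\E\sup_{v\in\mathcal K}\ip\zeta v-u$, where $\zeta$ is standard Gaussian.
\end{enumerate}

\noindent
\emph{Donsker--Varadhan inequality.} For a bounded function $\psi$, the mutual information $I(\eta;Y)$ satisfies $\E\psi(\eta,Y)\le I(\eta;Y)+\log\E e^{\psi(\eta',Y)}$, where $\eta'$ is a copy of $\eta$ independent of $Y$.

\subsection{Proof of Lemma~\ref{price}}

(a) Let the nearest points of $A\cup\{0\}$ to the left and right of $j$ be at distances $a$ and $b$, where $b$ may be infinite. Then $\ell_A(j)=2-\log(1/a+1/b)$. This lies between $2-\log2+\log r$ and $2+\log r$, and it cannot increase when $A$ grows. The other claims follow by adding the points of $U$ one at a time.

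(b) Additivity is immediate from the definition. Suppose $I$ lies between two points of $B\cup\{0\}$ at distance $m$. A $k$-point subset $U$ splits $m$ into parts $m_0,\dots,m_k$, and
\[
e^{-2\ell_B(U)}=e^{-4k}m^2\prod_{i=0}^km_i^{-2}.
\]
The largest part is at least $m/(k+1)$. The set $U$ is determined by the index of that part and the values of the other $k$ parts. The sum over $k$-point subsets is therefore at most
\[
(k+1)^3(e^{-4}\pi^2/6)^k\le(8e^{-4}\pi^2/6)^k\le4^{-k}.
\]
For the rightmost gap the sum is at most $(e^{-4}\pi^2/6)^k$. Summing over $k\ge1$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{select}}

By \eqref{opt}, $\tau^2\ell_T(A)\le\norm{b_{A\setminus T}}^2\le\norm{b-b^*}^2$. Again by \eqref{opt}, $\norm{b_{T\setminus A}}^2\le\tau^2h_A(T)$. Hence
\[
h_A(T)\le h_{A\cap T}(T)\le\Delta+\frac{\norm{b^*_{T\setminus A}}^2}{4\tau^2}
\le\Delta+\frac{h_A(T)}2+\frac{\norm{b-b^*}^2}{2\tau^2}.
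\]
Rearranging gives the second claim. \qed

\subsection{Proof of Lemma~\ref{pen}}

(a) Let $w\in W_A$ and $w'\in W_{A\cup T}$. Since $w'$ vanishes on $T$, the vector $w''=w_T+w'$ satisfies $(w''_j)^2\le\ell_A(j)$. Also
\[
\norm{w''_U}^2\le\rho\{\ell_A(U\cap T)+\ell_{A\cup T}(U)\}
\le\rho\{\ell_A(U\cap T)+\ell_{A\cup(U\cap T)}(U)\}=\rho\,\ell_A(U).
\]
So $w''\in W_A$, which proves the first inequality. The second follows from $\norm{w_T}^2\le h_A(T)$ and Cauchy--Schwarz.

(b) Apply \eqref{edm} with $F=c\,\ell_B$ and $y_j=z_j^2$. Put $z'_j=\sqrt{x_j}$ for a maximiser $x$, and use $(z_j-z_j')^2\le y_j-x_j$.

(c) Let $z$ be a weight vector attaining $\Omega(b)$. For every $U$,
\[
\norm{z_U}^2-\ell_B(U)\le\ell(U)-\ell(B\cup U)+\ell(B)\le\ell(B).
\]
Part (b) with $c=1$ gives $z'\in W_B$ with $\norm{z-z'}^2\le\ell(B)$. Now apply Cauchy--Schwarz. \qed

\subsection{Proof of Lemma~\ref{mean}}

We first show that if $U\ne\emptyset$, ${\rm Cov}(\xi_U)\preceq rI$ with $r\ge1$, and $a\ge|U|$, then
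\begin{equation}\label{tail}
\E(\norm{\xi_U}^2-12ra)_+\le2e^{-2a}.
\end{equation}
The covariance has trace at most $|U|$, so we may assume $r\le|U|$. Diagonalising it and using $(1-y)^{-1/2}\le e^y$ on $[0,1/2]$ gives $\E\exp\{\norm{\xi_U}^2/(4r)\}\le e^{|U|/2}$. Since $y_+\le2re^{y/(4r)}$, the left side of \eqref{tail} is at most $2|U|e^{|U|/2-3a}\le2e^{|U|-3a}\le2e^{-2a}$.

Put $z_j=|\xi_j|$ and $Z=\max_U\{\norm{\xi_U}^2-36\rho\,\ell_B(U)\}$. Take $z'$ from Lemma~\ref{pen}(b) with $c=36\rho$, and set $z_j''=\min\{z_j',6\sqrt{\ell_B(j)}\}$. Then $z''/6\in W_B$, so
\[
e_B^2\le\norm{z-z''}^2\le Z+\sum_j\big(\xi_j^2-12\ell_B(j)\big)_+ .
\]
By \eqref{tail} with $r=1$ and Lemma~\ref{price}(b), the sum has mean at most $|B|+\frac23(|B|+1)$.

It remains to bound $Z$. Call a non-empty set $V$ \emph{cheap} if $\ell(V)\le4L$. Suppose that a non-empty set $V$ lies in one gap of $B$ and is not cheap. The definition of the price gives $\ell(V)\le\ell_B(V)+2\log p$, so $\ell(V)\le2\ell_B(V)$.

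Cut $V$, from left to right, into maximal cheap runs $V_1,\dots,V_m$. Appending a point costs at most $L$, so $\ell(V_i)>3L$ for $i<m$. Each cut raises the total price by at most $L$. Thus
\[
\sum_i\ell(V_i)\le\ell(V)+(m-1)L\le\ell(V)+\frac13\sum_i\ell(V_i),
\]
and so $\sum_i\ell(V_i)\le3\ell_B(V)$. Consequently
\[
\norm{\xi_V}^2-36\rho\,\ell_B(V)\le\sum_i\{\norm{\xi_{V_i}}^2-12\rho\,\ell(V_i)\}.
\]

Now split any $U$ into $U\cap B$ and its intersections with the gaps $I$ of $B$. The runs arising from different gaps are disjoint, so
\[
Z\le\norm{\xi_B}^2+\sum_I\sum_{V\subseteq I\text{ cheap}}\big(\norm{\xi_V}^2-12\rho\,\ell_B(V)\big)_+
+\sum_{V\text{ cheap}}\big(\norm{\xi_V}^2-12\rho\,\ell(V)\big)_+ .
\]
Apply \eqref{tail}, and Lemma~\ref{price}(b) for both $B$ and $\emptyset$. This gives $\E Z\le|B|+\frac23(|B|+1)+\frac23$. The two bounds add to at most $4(|B|+1)$. \qed

\subsection{Proof of Lemma~\ref{unif}}

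Write $\varepsilon=\sigma Q\zeta$, with $\norm Q_{\rm op}\le1$ and $\zeta$ standard Gaussian. Since ${\rm Cov}(\xi)\preceq X'X/n$, Lemma~\ref{mean} applies. By Markov's inequality, the closed set $\{\zeta:e_B^2\le8(|B|+1)\}$ has measure at least $1/2$. Moving $\zeta$ a distance $u$ changes $\ip\xi\delta$ by at most $u\norm{X\delta}_n$. So by (G1), except with probability $e^{-u_B^2/2}$,
\[
\ip\xi\delta\le6P_B(\delta)+\sqrt{8(|B|+1)}\,\norm\delta+u_B\norm{X\delta}_n\quad\text{for all }\delta .
\]
Take $u_B^2=2(|T|+1+t)+4\ell_T(B)$. By Lemma~\ref{price}(b), the failure probabilities over $B\supseteq T$ sum to at most $e^{-t-|T|-1}(4/3)^{|T|+1}\le e^{-t}$. Finally, $|B|\le|T|+\ell_T(B)$. \qed

\subsection{Proof of Lemma~\ref{stage}}

Write $A=A^{(k)}$, $B=A\cup T$ and $b=\hb^{(k)}$. The first order condition for $b$ gives
\[
\norm{X\delta}_n^2\le\ip\xi\delta+\norm{X(\beta-b^*)}_n\norm{X\delta}_n
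+7\{P_A(b^*)-P_A(b)\}+\mu_k(\norm{b^*}_1-\norm b_1).
\]
The weights in $W_B$ vanish on $T$, so $P_B(b)=P_B(\delta)$. By Lemma~\ref{pen}(a),
\[
P_A(b^*)-P_A(b)\le P_A(\delta_T)-P_B(\delta)\le\sqrt{h_A(T)}\,\norm\delta-P_B(\delta).
\]
Also $\norm{b^*}_1-\norm b_1\le\norm{\delta_T}_1-\norm{\delta_{T^c}}_1$. Inserting Lemma~\ref{unif}, with $\ell_T(B)=\ell_T(A)$, proves \eqref{basic}.

For \eqref{rec}, note that $A^{(1)}=\emptyset$. At later stages apply Lemma~\ref{select}, using $0\le\Delta\le D^2$ and $7\sqrt2\le10$. \qed

\subsection{Proof of Theorem~\ref{main}}

Rescale so that $\nu=1$, and work on the event of Lemma~\ref{unif}. Put $h_0=\sqrt{h_\emptyset(T)}$. Then
\[
\sqrt{\ell(T)}\le h_0\le\sqrt{\rho\,\ell(T)},\qquad h_0\le\sqrt{L|T|}\le\theta^{N-1}D .
\]

\emph{Part (a).} Let $\bar E_k=28D+7\theta^{1-k}h_0$. By \eqref{rec}, $E_1\le\bar E_1$. Suppose that $E_k\le\bar E_k$, and write $\delta=\delta^{(k)}$ and $B=A^{(k)}\cup T$.

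If $\norm{X\delta}_n<\kappa\norm\delta$, then \eqref{basic} gives $P_B(\delta)\le2E_k\norm\delta$. Moreover,
\[
\sqrt{\ell(B)}\le\sqrt{\ell(T)}+\sqrt{\ell_T(A^{(k)})}\le h_0+E_k/3\le\bar E_1 .
\]
Lemma~\ref{pen}(c) then gives $\Omega(\delta)\le3\bar E_1\norm\delta=(84D+21h_0)\norm\delta$. This contradicts the hypothesis on $\phi_\Omega$.

Hence $\norm{X\delta}_n\ge\kappa\norm\delta_X/2$, and \eqref{basic} yields $\norm\delta_X\le4\bar E_k/\kappa^2$. Since $\tau\ge40\theta/\kappa^2$, \eqref{rec} gives
\[
E_{k+1}\le14D+\bar E_k/\theta\le\bar E_{k+1}.
\]
By induction, $\norm{\delta^{(N)}}_X\le4\bar E_N/\kappa^2\le140D/\kappa^2$.

\emph{Part (b).} For any $\delta$, put $x=\norm{X\delta}_n$ and $z=\norm{\delta_{V^c}}_1/\sqrt{|V|}$. We claim that
\begin{equation}\label{re}
\norm{\delta_V}\le x/\kappa+z/2,\qquad\norm\delta_X\le2(x+z)/\kappa .
\end{equation}
The first holds because either $\norm{\delta_V}<z/2$, or $\delta$ lies in the cone defining $\phi(2,V,2|V|)$.

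For the second, let $M$ consist of $V$ and the $|V|$ coordinates of largest modulus outside $V$, or all of them if there are fewer. Then $\norm{\delta_{M^c}}\le z$. Increase the modulus of one coordinate in $V$ by $z/2$. The resulting vector $\delta'$ lies in the cone and has $\norm{X\delta'}_n\le x+z/2$. So $\norm{\delta_M}\le\norm{\delta'_M}\le(x+z/2)/\kappa$, and \eqref{re} follows.

Let $a_k=\mu_k\sqrt{|V|}\ge224\,\theta^{N-k}D/\kappa$. Then $E_1\le11\theta^{N-1}D\le\kappa a_1/8$. Suppose that $E_k\le\kappa a_k/8$. For $\delta=\delta^{(k)}$, \eqref{basic} and \eqref{re} give
\[
x^2+a_kz\le a_k\norm{\delta_V}+E_k\norm\delta_X\le a_k(x/\kappa+z/2)+a_k(x+z)/4 .
\]
Therefore $x^2+a_kz/4\le5a_kx/(4\kappa)$. It follows that $x\le5a_k/(4\kappa)$ and $z\le25a_k/(16\kappa^2)$, so $\norm\delta_X\le6a_k/\kappa^3$. By \eqref{rec},
\[
E_{k+1}\le14D+\frac{60\,\theta a_{k+1}}{\tau\kappa^3}\le\frac{\kappa a_{k+1}}{16}+\frac{\kappa a_{k+1}}{16}.
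\]
The induction continues, and the case $k=N$ is the assertion.

\emph{The final claim.} Let $T=A_\omega(\beta)$. By \eqref{opt}, $|\beta_j|\ge\omega$ on $T$, so $\beta_T$ has support $T$. For $A\subseteq T$, \eqref{opt} also gives $\norm{\beta_{T\setminus A}}^2\ge4\rho\tau^2\ell_A(T)\ge4\tau^2h_A(T)$. Hence $\Delta=0$. \qed

\subsection{Proof of Lemma~\ref{scatter}}

The expectation is convex and non-decreasing in $x$. We may therefore take $x$ to be the greedy vector of $\ell_T$ for some ordering of $T^c$. Let $r_j$ be the distance from $j$ to the set formed by $0$, $T$ and the points earlier than $j$. By Lemma~\ref{price}(a), $e^{x_j/2}\le e\sqrt{r_j}$. Since $0\le a_{\gamma j}\le1$, convexity gives
\begin{equation}\label{lin}
\exp(x_ja_{\gamma j}/2)\le1+e\sqrt{r_j}\,a_{\gamma j}.
\end{equation}

\emph{Step 1: assigning points to blocks.} Regard the blocks as a tree with root $[p]$. The \emph{leader} of a non-root block disjoint from $T$ is its earliest point. Other blocks have no leader. Call a child of a block $v$ \emph{free} if it is disjoint from $T$ and does not contain a leader of $v$. Let $J_v$ be the set of leaders of the free children of $v$.

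The sets $J_v$ partition $T^c$. Indeed, $j\in J_v$ exactly when $v$ is the parent of the largest block led by $j$.

\emph{Step 2: a packing bound.} Let $v$ have level $k$ and $m\ge1$ free children, each of size $d=p_{k-1}$. We show that
\begin{equation}\label{pack}
\sum_{j\in J_v}\sqrt{r_j}\le2m\sqrt{2d}.
\end{equation}
Each non-free child contains a point that is in $T$ or is earlier than all of $J_v$. If there is no such child, then $v$ is the root. In either case $r_j\le|v|$ for $j\in J_v$.

Fix $y\ge2d$, and consider those $j\in J_v$ with $r_j>y$. Any two are more than $y$ apart, so the sets $\{i\in v:|i-j|\le y/2\}$ are disjoint. Each of these sets has at least $y/2$ points, because $|v|>y$. None meets a non-free child, because every point of such a child is more than $y-d\ge y/2$ from $j$. So there are at most $2md/y$ such $j$. Therefore
\[
\sum_{j\in J_v}\sqrt{r_j}=\int_0^\infty\#\{j\in J_v:r_j>u^2\}\,du
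\le m\int_0^\infty\min(1,2d/u^2)\,du=2m\sqrt{2d}.
\]

\emph{Step 3: revealing $\gamma$ from the top down.} Let $\Pi_k$ be the product of the right sides of \eqref{lin} over $j\in J_v$ and over blocks $v$ of level $k$. Let $\mathcal F_k$ be generated by the images $\gamma j$ of the points assigned to blocks of level greater than $k$. Then $\mathcal F_H$ is trivial, and $\Pi_{k+1},\dots,\Pi_H$ are $\mathcal F_k$-measurable.

For $k<H$, the points revealed in $\mathcal F_k$ are exactly the leaders of the level-$k$ blocks. Given $\mathcal F_k$, $\gamma$ is uniform on a coset of the subgroup fixing these points and $T$ pointwise. That subgroup fixes every block of level $k$ and each of its non-free children. It permutes the free children of each such block arbitrarily, and acts inside each free child by an arbitrary symmetry, with no constraint linking these choices. The same description holds for $k=H$.

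Thus, given $\mathcal F_k$, the image $\gamma v$ of each level-$k$ block is known, and different blocks behave independently. The $m$ free children of $v$ are sent by a uniform bijection $\pi$ onto $m$ known children of $\gamma v$. Given $\pi$, their leaders land independently and uniformly in the image children.

Let $\bar a_1,\dots,\bar a_m$ be the averages of $a$ over these image children. Their mean $\bar a$ is at most $\norm{a_{\gamma v}}_1/(md)$. For $J\subseteq J_v$, Maclaurin's inequality for elementary symmetric means gives $\E\prod_{j\in J}\bar a_{\pi(j)}\le\bar a^{|J|}$. Expanding the product and using \eqref{pack}, we obtain
\[
\E\Big[\prod_{j\in J_v}(1+e\sqrt{r_j}\,a_{\gamma j})\,\Big|\,\mathcal F_k\Big]
\le\prod_{j\in J_v}(1+e\sqrt{r_j}\,\bar a)
\le\exp\big(2\sqrt2\,e\,\norm{a_{\gamma v}}_1/\sqrt d\big).
\]
The images $\gamma v$ partition $[p]$, so $\E[\Pi_k\mid\mathcal F_k]\le\exp(2\sqrt2\,e\norm a_1/\sqrt{p_{k-1}})$. This bound is not random. Apply it for $k=1,\dots,H$ in turn. Since $p_{k-1}\ge2^{k-1}$, the total exponent is at most
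\[
\frac{2\sqrt2\,e}{1-2^{-1/2}}\,\norm a_1\le27\norm a_1 .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{lower}}

Let $T=A_\omega(\beta)$. Put $u_j=|\beta_j|/\omega$ for $j\notin T$ and $u_j=1/2$ for $j\in T$. Take $\gamma$ as in Lemma~\ref{scatter} and independent uniform signs $\epsilon_j$. Define $\eta_{\gamma j}=\epsilon_ju_j$, and use the prior
\[
b=\beta_T+\omega\eta .
\]
By \eqref{opt}, $|\beta_j|\ge\omega$ on $T$, so $b\in\Theta_\cH(\beta)$. Also by \eqref{opt}, the numbers $x_j=u_j^2$, $j\notin T$, satisfy the hypothesis of Lemma~\ref{scatter}.

Considering $|y|\le1$ and $|y|>1$ separately shows that
\[
\log\cosh(u_jy)\le\tfrac12y^2+\tfrac12u_j^2\min(y^2,1).
\]
For $j\in T$ the first term alone suffices. Average over the signs, and apply Lemma~\ref{scatter} with $a_i=\min(v_i^2,1)$. This gives
\begin{equation}\label{subg}
\E e^{\ip\eta v}\le e^{28\norm v^2}\qquad\text{for all }v\in\R^p .
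\end{equation}

Mutual information is at most the mean Kullback--Leibler divergence from any fixed law. Using $N(X\beta_T,\sigma^2I)$, the independence of the signs and the column bound, we get
\[
I(\eta;Y)\le\frac{\omega^2\,\E\norm{X\eta}_n^2}{2\nu^2}\le\frac{\omega^2\norm u^2}{2\nu^2}.
\]
Let $f=\E[\eta\mid Y]$ and $\psi=\ip\eta f/56-\norm f^2/112$. By \eqref{subg}, the logarithmic term in the Donsker--Varadhan inequality is at most zero. Since $\E\ip\eta f=\E\norm f^2$, it follows that
\[
\E\norm f^2\le112\,I(\eta;Y)\le\tfrac{56}{121}\norm u^2\le\tfrac12\norm u^2 .
\]
The minimax risk is at least the Bayes risk, which equals
\[
\omega^2(\norm u^2-\E\norm f^2)\ge\tfrac12\norm{\beta_{T^c}}^2+\tfrac18\omega^2|T|\ge R_\omega(\beta)/8 .
\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{instance} and Corollary~\ref{gauss}}

For Corollary~\ref{instance}, we have $\Delta=0$ and $\omega\ge\nu$, so
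\[
D^2\le\max(1,\chi^2)R_\omega(\beta)+\nu^2(1+t).
\]
Also $\norm{\beta-\beta_T}_X\le(1+\chi)\norm{\beta_{T^c}}$. Theorem~\ref{main} now gives the first inequality. The second is Theorem~\ref{lower} at noise level $K\sigma$.

For Corollary~\ref{gauss}, recall that there are at most $e^{8L}$ sets with $\ell(U)\le4L$, each of size at most $2L$. By (G2) and a union bound, except with probability $e^{-t}$ all of them satisfy
\[
\norm{X_U}_{\rm op}\le\tfrac12\big(\sqrt n+\sqrt{2L}+\sqrt{16L+2t}\big)\le\sqrt n .
\]
These sets include the singletons, so Condition B holds with $\rho=1$. Likewise $\norm{X\beta_{T^c}}_n\le\norm{\beta_{T^c}}$, except with probability $e^{-t}$.

The definition of $T$ gives $\norm{\beta_{T^c}}^2+\omega^2\ell(T)\le\omega^2\ell(S)$. For $b^*=\beta$ we have $\Delta\le\ell(S)$. So for both choices of $b^*$, the argument of $\phi_\Omega$ in Theorem~\ref{main}(a) is at most $m=C''\sqrt{\ell(S)+1+t}$, where $C''$ depends only on $\kappa$.

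Write $X=Z\Sigma^{1/2}$, and let $\mathcal K$ consist of the unit vectors $\Sigma^{1/2}\delta$ with $\Omega(\delta)\le m\norm\delta$. Lemma~\ref{mean}, with $\xi=\Sigma^{1/2}\zeta$ and $B=\emptyset$, gives
\[
\E\sup_{v\in\mathcal K}\ip\zeta v\le(6m+2)/(2\kappa).
\]
For $C'$ large enough, (G3) shows that $\norm{Zv}\ge\sqrt n/2$ on $\mathcal K$, except with probability $e^{-t}$. Hence $\phi_\Omega(m)\ge\kappa$. \qed

\subsection{Proof of Corollary~\ref{groups} and Corollary~\ref{overlap}}

Fix $A\subseteq S$ and put $k_G=|(S\setminus A)\cap G|$. Say that an active group is \emph{missed} if it is disjoint from $A$. Let the missed groups have indices $i_1<\dots<i_{g'}$, and set $i_0=0$. Form $Q$ by choosing one point of $S$ from each.

The $m$th point of $Q$ is at most $2(i_m-i_{m-1})|G_{i_m}|$ beyond its predecessor, because the sizes are non-decreasing. By concavity of the logarithm,
\begin{equation}\label{seed}
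\ell_A(Q)\le\ell(Q)\le3g'+g'\log(q/g')+\sum_{G\text{ missed}}\log|G| .
\end{equation}
Here $0\log(y/0)=0$. For a missed group, $\log|G|\le k_G\log(e|G|/k_G)$.

Every active group now contains a point $j\in A\cup Q$. Adding $k\le k_G$ further points of $G$ to $\{j\}$ creates $k$ spacings of total length at most $|G|$. It therefore costs at most
\[
2k+k\log(|G|/k)\le k_G+k_G\log(e|G|/k_G).
\]
By submodularity, the sum of these costs bounds $\ell_{A\cup Q}(S)$. Hence
\[
\ell_A(S)\le4s+g'\log(q/g')+2\sum_Gk_G\log(e|G|/k_G).
\]

Now use $x\log(y/x)\le x\log(y/a)+a/2$, which holds for all $a>0$. In the second term take $a=g$. For the group $G$ take $a=\max(s_G,s|G|/|\tS|)$; these values sum to at most $2s$. We obtain
\begin{equation}\label{cond}
\ell_A(S)\le7s+g'\log(q/g)+2\sum_Gk_G\Lambda_G .
\end{equation}
The case $A=\emptyset$ is the stated bound on $\ell(S)$.

Next,
\[
\frac{\norm{\beta_{S\setminus A}}^2}{4\tau^2}\ge\sum_{G\text{ missed}}\frac{\norm{\beta_G}^2}{8\tau^2}+\sum_{j\in S\setminus A}\frac{\beta_j^2}{8\tau^2}.
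\]
Subtract this from $\rho$ times \eqref{cond}. Only the groups counted by $g_0$ and the coefficients counted by $s_G^0$ can contribute positively. So
\[
\Delta\le\rho\Big\{7s+g_0\log(q/g)+2\sum_Gs_G^0\Lambda_G\Big\},
\]
which proves (a).

For (b), use $h_A(S)\le\sum_{j\in S}\ell_A(j)$. By Lemma~\ref{price}(a), a group that meets $A$ contributes at most $s_G(2+\log|G|)$. A missed group contributes at most $Ls_G\le\norm{\beta_G}^2/(4\tau^2)$. Hence $\Delta\le\sum_Gs_G(2+\log|G|)$.

The ordering of sizes and the inactive groups were used only in \eqref{seed}. In general $\ell(Q)\le2g'+g'\log(p/g')$, and this gives Corollary~\ref{overlap}. \qed

\subsection{Proof of Proposition~\ref{old}}

Take $\nu=1$ and $z=X'Y/n=\beta+\xi$, where $\xi$ is standard Gaussian. The first stage of \cite{Fang} soft-thresholds $z$ at a level $\lambda$, giving a vector $b$. The second soft-thresholds $z_{G_i}$ at a level $t_i$ proportional to $1/\norm{b_{G_i}}$. For some $c\in(0,1)$, with probability tending to one,
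\[
|\xi_1|\le\sqrt d,\qquad\norm{z_{G_2}}\le2\sqrt d,\qquad\sum_{j=2}^d(|\xi_j|-1)_+^2\ge cd .
\]

If the final estimate vanishes at $d+1$, its squared error is at least $d$. Otherwise $b_{G_2}\ne0$, and both $\lambda$ and $t_2$ are at most $2\sqrt d$. Then, for large $d$,
\[
t_1=t_2\frac{\norm{b_{G_2}}}{\norm{b_{G_1}}}\le\frac{4d}{d^2-3\sqrt d}\le1 ,
\]
so the zero coefficients of $G_1$ contribute an error of at least $cd$.

For our estimator, take $b^*=\beta$. Once $d\ge4\tau^2L$ we have $\Delta=0$, and Theorem~\ref{main}(a) applies with $D^2=3+t$. \qed

\end{document}
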